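# A Truthful Auction for Weighted Matroid Intersection with Nearly Linear Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study weighted matroid intersection when each element is a bidder and its weight is a private value. The recent auction algorithm of Terao ['26] finds a $(1-\varepsilon)$-approximate solution with $\tilde O(n/\varepsilon^2)$ independence queries. However, a winner of that auction can lose by bidding more, so no payment rule makes it truthful.

We show that truthfulness costs only polylogarithmic factors. We give a randomized $(1-\varepsilon)$-approximation algorithm that makes $\tilde O(n/\varepsilon^2)$ independence queries in expectation and is monotone for every outcome of its random choices. It yields a truthful-in-expectation mechanism that computes the allocation and all payments within the same bound. To our knowledge, the best previous ratio for a monotone algorithm with nearly linear query complexity was the $1/2$ of the greedy algorithm.

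## 1 Introduction

An instance of weighted matroid intersection consists of matroids $\mathbf M_1=(E,\mathcal I_1)$ and $\mathbf M_2=(E,\mathcal I_2)$ on $n$ elements and weights $w\in\mathbb R_{>0}^E$. We write $\mathrm{opt}(w)$ for the maximum weight of a set in $\mathcal I_1\cap\mathcal I_2$. The cost of an algorithm is its number of independence queries.

The fastest approximation algorithms for this problem are auctions between two fictitious players, and they take the weights as given. We ask whether such an auction can be run with real bidders. Each element $e$ is now a bidder with a private value for being selected, and $w(e)$ is its bid.

A deterministic algorithm is *monotone* if a selected element remains selected when it raises its own bid. Monotonicity is necessary and sufficient for the existence of payments that make truthful bidding a dominant strategy [Mye81, AT01]. Each winner then pays its *critical bid*, the infimum of the bids with which it wins. A randomized algorithm is *universally monotone* if it is a bid-independent distribution over monotone algorithms.

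### 1.1 Previous Work

**Approximation Algorithms.** Approximation schemes for the weighted problem were given by Huang–Kakimura–Kamiyama [HKK16], Chekuri–Quanrud [CQ16], Quanrud [Qua24], and Dudeja–Grilnberger [DG26]. For the unweighted problem, Blikstad–Tu [BT24] and Huang–Kobayashi [HK26] obtained auctions with nearly linear independence-query complexity. Huang–Kobayashi also gave a weighted auction with $O(n\varepsilon^{-1}\log n)$ queries to the stronger rank oracle. Terao [Ter26] then achieved $O(n\varepsilon^{-2}\log^2 n)$ independence queries for the weighted problem. We show in Section 6 that Terao's algorithm is not monotone.

**Truthful Mechanisms.** For one matroid, Bikhchandani–de Vries–Schummer–Vohra [BdVSV11] gave an ascending Vickrey auction. For two matroids, the greedy algorithm is monotone (cf. [LOS02]), makes $O(n)$ queries, and has ratio $1/2$ [KH78].

The methods we know for obtaining a better ratio call an exact algorithm. These are the Vickrey–Clarke–Groves (VCG) mechanism and the rounding framework of Briest–Krysta–Vöcking [BKV11]. For rank $r$ and integer weights up to $W$, exact algorithms use $\tilde O(n^2\log W)$ queries [LSW15] or, by recent work of Ene–Nguyen [EN26], $\tilde O(nr\log W)$ queries. Even for unit weights, the bound of Blikstad [Bli21] is $\tilde O(nr^{3/4})$.

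### 1.2 Our Results

**Theorem 1.** *Let $\varepsilon\in(0,1)$. There is a universally monotone algorithm that returns a common independent set of expected weight at least $(1-\varepsilon)\,\mathrm{opt}(w)$ and makes $O(n\varepsilon^{-2}\log^5(n/\varepsilon))$ independence queries in expectation.*

The algorithm needs no information about the range of the bids. With a rank oracle, randomness is unnecessary.

**Theorem 2.** *There is a deterministic monotone $(1-\varepsilon)$-approximation algorithm that makes $O(n\varepsilon^{-1}\log(n/\varepsilon))$ rank queries.*

A mechanism is *truthful in expectation* if bidding the true value maximizes each bidder's expected utility, whatever the others bid.

**Corollary 3.** *There is a truthful-in-expectation mechanism with the approximation ratio and query complexity of Theorem 1, including the computation of all payments. A truthful bidder never has negative utility, and each bidder's expected payment is nonnegative.*

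The payments in Corollary 3 are random and may be rebates. We do not know whether all critical bids of our algorithm can be computed with nearly linearly many queries. For both the VCG mechanism and the greedy algorithm, that task requires $\Omega(n^2)$ queries (Proposition 16).

**Techniques.** We replace each element by $\lceil 1/\varepsilon\rceil$ contracts, each dividing its weight between the two matroids, and run Fleiner's deferred acceptance algorithm [Fle01]. This construction follows the salary adjustment process of Crawford–Knoer [CK81] and is essentially the rank-oracle auction of [HK26], where the connection with Fleiner's algorithm is pointed out. Parallel copies are also used in this way by Yokoi [Yok21]. We prove that the *final* outcome is monotone, by an argument related to the weak Maskin monotonicity of Kojima–Manea [KM10].

The main difficulty is to reach the final outcome with independence queries. Earlier auctions save queries by stopping early, and our monotonicity proof does not apply to an unfinished auction. Instead, we make a random set of contracts *sticky*: they are never withdrawn, even when rejected. The outcome is still independent of the order of execution, but chains of rejections now die out. When the rank is small, the chains remain long, and a hierarchy of greedy base packings makes each round correspondingly cheap.

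The sticking probability must depend on $\mathrm{opt}(w)$, yet no winner may influence it. For this we adapt the consensus estimates of Goldberg–Hartline [GH03].

## 2 Preliminary

### 2.1 Notation

We assume that $n\ge2$ and that neither matroid has loops. All ties are broken by a fixed order on $E$. Logarithms are binary, $H_m:=\sum_{i=1}^m 1/i$, and
$$k:=\lceil1/\varepsilon\rceil,\qquad N:=nk,\qquad J:=\lceil\log N\rceil .$$

Consider a loopless matroid on a set $C$ with $|C|\le N$ and a total order $\succ$. For $S\subseteq C$, let $S_{\succ c}:=\{d\in S\mid d\succ c\}$ and
$$D(S):=\{c\in C\mid c\in\mathrm{span}(S_{\succ c})\},\qquad G(S):=S\setminus D(S).$$
The members of $D(S)$ are *dominated* by $S$. The set $G(S)$ is the output of the greedy algorithm on $S$. In particular, if $\succ$ sorts $C$ by non-increasing nonnegative weights, then $G(S)$ is a maximum-weight independent subset of $S$.

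### 2.2 Basic Properties

The first lemma is standard. Part (d) is the binary search technique of [Ngu19, CLSSW19].

**Lemma 4.**

- (a) *$G(S)$ is a base of $S$, and $D(G(S))=D(S)$.*
- (b) *If $B\subseteq S$, then $D(B)\subseteq D(S)$ and $G(S)\cap B\subseteq G(B)$.*
- (c) *If $B\subseteq S\subseteq B\cup D(B)$, then $D(S)=D(B)$ and $G(S)=G(B)$. This applies in particular when $G(S)\subseteq B\subseteq S$.*
- (d) *Given $G(S)$ and $c$, we can compute $G(S+c)$ with $O(\log N)$ independence queries.*

*Proof.* Part (a) holds because the greedy algorithm selects a base of every prefix of $S$. Part (b) is immediate from the definitions.

In (c), every member of $S_{\succ c}$ is spanned by $B_{\succ c}$, so these two sets have the same span for every $c$. Hence $D(S)=D(B)$, and $G(S)=G(B)$ follows from $S\setminus B\subseteq D(B)$. If $G(S)\subseteq B\subseteq S$, then $S\setminus B\subseteq D(S)=D(G(S))\subseteq D(B)$.

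For (d), parts (b) and (c) give $G(S+c)=G(G(S)+c)$. If $G(S)+c$ is dependent, we find its shortest dependent prefix by binary search and remove the last member of that prefix. ∎

For $E'\subseteq E$ and nonnegative weights $a$, the *greedy common independent set* is obtained by scanning $E'$ in non-increasing order of $a$ and adding every element that preserves independence in both matroids. Let $g(E',a)$ be its weight.

**Lemma 5.** *For $x\in E'$, we have $|g(E',a)-g(E'-x,a)|\le a(x)$. The difference is zero if the scan of $E'$ does not select $x$.*

*Proof.* Run the two scans side by side, with current solutions $Y$ and $Y'$. They coincide unless $x$ is selected, so assume that it is. For $i\in\{1,2\}$, let
$$\Delta_i:=2\,\mathrm{rank}_i(Y\cup Y')-|Y|-|Y'|\ \ge\ \bigl||Y|-|Y'|\bigr|.$$
Just after $x$ is selected, $\Delta_1=\Delta_2=1$. An element accepted by both scans increases neither quantity. An element accepted by exactly one scan is spanned, in some $\mathbf M_i$, by the solution of the other. It decreases $\Delta_i$ by one and increases $\Delta_{3-i}$ by at most one.

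Thus $\Delta_1+\Delta_2\le2$ throughout, and the sizes of $Y$ and $Y'$ never differ by more than one. For the final solutions,
$$a(Y)-a(Y')=\int_0^\infty\bigl(|\{e\in Y\mid a(e)\ge \theta\}|-|\{e\in Y'\mid a(e)\ge \theta\}|\bigr)\,d\theta .$$
The integrand has absolute value at most one, and it vanishes for $\theta>a(x)$. ∎

## 3 The Algorithm

### 3.1 Contracts, Prices, and Utilities

The auction is run on a set $E'\subseteq E$ with a parameter $\tau\ge0$. The set of *contracts* is $C:=E'\times\{1,\dots,k\}$. The contract $(e,h)$ has *price* and *utility*
$$p(e,h):=\frac hk\,w(e),\qquad u(e,h):=\frac{k+1-h}{k}\,w(e).$$
We regard both matroids as matroids on $C$, in which the contracts of $e$ are parallel copies of $e$. A query on $C$ costs at most one query on $E$.

Alice owns $\mathbf M_1$ and orders $C$ by non-increasing utility. Bob owns $\mathbf M_2$ and orders $C$ by non-increasing price. We denote these orders by $\succ_1$ and $\succ_2$, and the associated operators by $D_i$ and $G_i$.

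Each contract $c$ has an independent uniform label $\zeta(c)\in(0,1]$. The set of *sticky* contracts is
$$T:=\{c\in C\mid \zeta(c)\,u(c)\le\tau\}.$$
An element of $E'$ is *clean* if none of its contracts is sticky.

The *class* of $c$ is the largest $j\in\{1,\dots,J\}$ with $u(c)\ge2^j\tau$, or $0$ if there is none. Let $C_j$ be the set of contracts of class $j$. The set $C_{\ge j}:=C_j\cup\dots\cup C_J$ is a prefix of $\succ_1$, and
$$\Pr[c\in T]\le2^{-j}\quad(c\in C_{\ge j}),\qquad \Pr[c\in T]\ge2^{-j-1}\quad(c\in C_j,\ j<J).\tag{1}$$

### 3.2 Algorithm Description

In Algorithm 1, Alice offers her greedy base $A$ of the contracts that she has not withdrawn. Bob holds his greedy base $K$ of all contracts offered so far. When a rejected offer is processed, it is withdrawn (put in $R$) unless it is sticky. In that case it is *frozen* (put in $F$) and remains in Alice's base.

> **Algorithm 1:** $\mathrm{Auction}(E',w,\tau,\zeta)$
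>
> 1. Set $R\gets\emptyset$ and $F\gets\emptyset$.
> 2. Set $A\gets G_1(C\setminus R)$, $K\gets G_2(R\cup A)$, and $Q\gets A\setminus(K\cup F)$.
> 3. If $Q=\emptyset$, return the clean elements that have a contract in $A$.
> 4. Choose the smallest $j$ maximizing $|Q\cap C_j|$. Add the sticky contracts of $Q\cap C_j$ to $F$ and the others to $R$. Go to Step 2.

We call an execution of Step 4, with the following update in Step 2, a *round*.

Algorithm 2 chooses $\tau$. A sample of bidders, who cannot win, gives a rough scale. This scale is refined by greedy solutions for capped weights, and any bidder who might affect the result is excluded from winning. Let $\ell:=\lceil\log n\rceil$ and $\eta:=\varepsilon/\ell$.

> **Algorithm 2:** Monotone weighted matroid intersection
>
> 1. Draw the labels $\zeta$ on $E\times\{1,\dots,k\}$, a uniform $\xi\in[1,2]$, and a set $E_0$ containing each element with probability $\varepsilon$, all independently. Set $E'\gets E\setminus E_0$.
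> 2. If $E_0=\emptyset$, set $\kappa\gets0$ and $V\gets0$, declare all elements safe, and go to Step 6.
> 3. Set $\kappa\gets\max_{e\in E_0}w(e)$. For $s=1,\dots,\ell$, let $w_s(e):=\min\{w(e)/(2^s\kappa),\eta\}$ and $g_s:=g(E',w_s)$.
> 4. Let $s^*$ be the largest $s$ with $g_s\ge\xi$, or $0$ if there is none. Set $V\gets2^{s^*}\kappa$.
> 5. Declare $x\in E'$ *safe* if $|g(E'-x,w_s)-\xi|>\eta$ for all $s$.
> 6. Set $\tau\gets\varepsilon V/(NH_k)$. Return the safe elements of $\mathrm{Auction}(E',w,\tau,\zeta)$.

## 4 Analysis

### 4.1 Useful Properties

Let $P:=R\cup A$ denote the set of contracts offered so far in Algorithm 1.

**Observation 6.** *The set $P$ only grows. After every execution of Step 2,*
$$F\subseteq A,\qquad R\cup F\cup Q\subseteq D_2(P),\qquad K\subseteq A\setminus F,\qquad D_2(A)=D_2(P).$$
*Moreover, $|A|$ never increases, $|K|$ never decreases, and each contract is processed in Step 4 at most once.*

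*Proof.* By Lemma 4(b), a contract of $A$ stays in $A$ until it is withdrawn. Hence $P$ grows and $F\subseteq A$. We have $Q\subseteq P\setminus K\subseteq D_2(P)$. Since $D_2(P)$ only grows, it also contains $R\cup F$. Therefore $K=P\setminus D_2(P)\subseteq A\setminus F$, and Lemma 4(c) gives $D_2(A)=D_2(P)$.

Finally, $|A|=\mathrm{rank}_1(C\setminus R)$, $|K|=\mathrm{rank}_2(P)$, and $Q$ is disjoint from $R\cup F$. ∎

We call a set $B\subseteq C$ *stable* if

- **(S1)** $B$ is independent in $\mathbf M_1$;
- **(S2)** $B\cap D_2(B)\subseteq T$;
- **(S3)** $C\setminus B\subseteq D_1(B)\cup(D_2(B)\setminus T)$.

For $T=\emptyset$, the stable sets are the matroid kernels of [Fle01], and the next lemma is the usual optimality of deferred acceptance for the proposing side.

**Lemma 7.** *The final set $A$ is stable, and $G_1(A\cup B)=A$ for every stable set $B$.*

*Proof.* Condition (S1) is clear. At termination, $A\cap D_2(A)=A\setminus K=F\subseteq T$, which is (S2). A contract outside $A$ lies either in $R\subseteq D_2(A)\setminus T$ or in $D_1(C\setminus R)=D_1(A)$. This is (S3).

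Let $B$ be stable and put $R_B:=D_2(B)\setminus T$. By (S2), $R_B$ is disjoint from $B$. We show by induction that $R\subseteq R_B$ throughout.

Suppose that this holds at the start of a round. Then $B\subseteq C\setminus R$, so $A$ is disjoint from $D_1(B)$. By (S3), we obtain $P\subseteq B\cup D_2(B)$, and Lemma 4(b) and (c) give $D_2(P)\subseteq D_2(B)$. Each contract withdrawn in the round lies in $D_2(P)\setminus T\subseteq R_B$, which completes the induction.

At termination we therefore have $A\subseteq A\cup B\subseteq C\setminus R$, and Lemma 4(c) gives $G_1(A\cup B)=A$. ∎

Neither proof uses the choice made in Step 4. Both remain valid if each round processes an arbitrary nonempty subset of $Q$. By Lemma 7, all such executions end with the same set $A$.

### 4.2 Monotonicity

**Lemma 8.** *For fixed $E'$, $\tau$, and $\zeta$, Algorithm 1 is monotone.*

*Proof.* Suppose that $x$ is returned for $w$, and let $w'$ be obtained by raising $w(x)$. We mark the objects associated with $w'$ by primes. Let $A$ and $A'$ be the final sets, and let $C_x$ be the set of contracts of $x$. Since $x$ is clean and its utilities increase, $T'=T$. It thus suffices to show that $A'\cap C_x\ne\emptyset$.

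In both orders, the contracts of $x$ move up relative to the other contracts, and no other comparison changes. Hence, for every $S\subseteq C$ and $i\in\{1,2\}$,
$$D_i(S)\setminus C_x\subseteq D_i'(S),\qquad D_i'(S)\cap C_x\subseteq D_i(S).\tag{2}$$
If $S\cap C_x=\emptyset$, then $D_i(S)$ and $D_i'(S)$ also agree outside $C_x$.

We first show that $A$ is stable for $w'$. Condition (S1) is unaffected. Let $c=(x,h)$ be the unique contract of $x$ in $A$. Since $c\notin T$, it belongs to $K=G_2(A)$. Thus $A\setminus K\subseteq D_2(K)\setminus C_x\subseteq D_2'(K)$. Lemma 4(c) gives $G_2'(A)=K$, so (S2) holds for $w'$.

Condition (S3) persists outside $C_x$ by (2). For $h'>h$, the contract $(x,h')$ is dominated by $c$ in Alice's order. For $h'<h$, it is dominated by $c$ in Bob's order and is not sticky. Hence (S3) holds as well.

Now assume that $A'\cap C_x=\emptyset$. Then $D_i'(A')\subseteq D_i(A')$, and these sets agree on $A'$. Therefore $A'$ is stable for $w$. Applying Lemma 7 to both weight vectors gives
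$$G_1(A\cup A')=A,\qquad G_1'(A\cup A')=A'.$$
The first equality gives $c\notin D_1(A\cup A')$, and the second gives $c\in D_1'(A\cup A')$. This contradicts (2). ∎

**Proposition 9.** *Algorithm 2 is monotone for every choice of $E_0$, $\xi$, and $\zeta$.*

*Proof.* If $E_0=\emptyset$, this is Lemma 8. Otherwise, let $x$ be a winner. Then $x\in E'$ and $x$ is safe. Neither $\kappa$ nor any value $g(E'-x,w_s)$ depends on $w(x)$, so $x$ is safe at every bid.

By Lemma 5, at every bid of $x$ we have $|g_s-g(E'-x,w_s)|\le\eta$. Safety then implies that $g_s\ge\xi$ if and only if $g(E'-x,w_s)>\xi$. Hence $\tau$ does not depend on $w(x)$, and Lemma 8 applies. ∎

### 4.3 Weight-Splitting Argument

A stable set gives an approximate weight splitting in the sense of Frank [Fra81]. Let $\bar A$ be the set of elements that have a contract in the final set $A$.

**Lemma 10.** *Algorithm 1 returns a common independent set. Moreover, $w(\bar A)\ge(1-\varepsilon)\,w(O)$ for every common independent set $O\subseteq E'$.*

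*Proof.* By (S2), the contracts in $A$ of clean elements lie in $G_2(A)$, which is independent in both matroids.

For $e\in O$, let $h(e)$ be the largest $h$ with $(e,h)\in D_2(A)$, or $0$ if there is none. Define
$$O_1:=\{(e,h(e)+1)\mid e\in O,\ h(e)<k\},\qquad O_2:=\{(e,h(e))\mid e\in O,\ h(e)>0\}.$$
Each $O_i$ is independent in $\mathbf M_i$, and $u(O_1)+p(O_2)=w(O)$.

By (S3), $O_1\subseteq A\cup D_1(A)$. Alice's greedy base of the latter set is $A$, so $u(O_1)\le u(A)$. Similarly, $O_2\subseteq D_2(A)$ gives $p(O_2)\le p(G_2(A))\le p(A)$. Therefore
$$w(O)\le u(A)+p(A)=(1+1/k)\,w(\bar A)\le(1+\varepsilon)\,w(\bar A).\qquad∎$$

### 4.4 Approximation Ratio

**Proposition 11.** *The output of Algorithm 2 has expected weight at least $(1-7\varepsilon)\,\mathrm{opt}(w)$.*

*Proof.* We first note that $V\le\mathrm{opt}(w)$. If $V=\kappa$, this holds because there are no loops. Otherwise $g_{s^*}\ge1$, and the corresponding greedy set has $w$-weight at least $V$.

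Given $E_0$ and $\xi$, the expected weight of the elements of $E'$ that are not clean is at most
$$\sum_{e\in E'}w(e)\sum_{h=1}^k\frac{\tau}{u(e,h)}\le NH_k\tau=\varepsilon V .$$
An optimal solution retains expected weight $(1-\varepsilon)\,\mathrm{opt}(w)$ in $E'$. By Lemma 10, the output of Algorithm 1 thus has expected weight at least $((1-\varepsilon)^2-\varepsilon)\,\mathrm{opt}(w)\ge(1-3\varepsilon)\,\mathrm{opt}(w)$.

If $|g_s-\xi|>2\eta$ for every $s$, then all elements of $E'$ are safe by Lemma 5. The values $g_s$ are independent of $\xi$, so this condition fails with probability at most $4\eta\ell=4\varepsilon$. On failure we lose at most $\mathrm{opt}(w)$. ∎

## 5 Query Complexity

### 5.1 The Cost of a Round

We first maintain a greedy base when each update deletes only members of the current base. The amortized cost of an update is nearly linear in the rank, however large the ground set is. We use greedy base packings as sparse certificates, as in Karger [Kar98].

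**Lemma 12.** *In a loopless ordered matroid on at most $N$ elements, let $S_0\supseteq S_1\supseteq\dots\supseteq S_m$ be revealed one at a time, with $S_t\setminus S_{t+1}\subseteq G(S_t)$. Each $G(S_t)$ can be computed when $S_t$ is revealed, using a total of*
$$O\Bigl(\Bigl(|S_0|+\sum_{t<m}\mathrm{rank}(S_t)\Bigr)\log^2N\Bigr)$$
*independence queries.*

*Proof.* Let $\Gamma(S):=S\setminus G(S)$ and $\Lambda_a(S):=S\setminus\Gamma^a(S)$. Thus $\Lambda_a(S)$ is the union of the first $a$ *layers* $G(S),G(\Gamma(S)),\dots$, and it has at most $a\cdot\mathrm{rank}(S)$ members.

All layers of $S$ can be computed with $O(|S|\log N)$ queries. We scan $S$ in order and put each member into the first layer that does not span it. The spans of the layers are nested, so binary search finds this layer.

We need two facts. First, Lemma 4(c) and induction on $a$ give
$$\Lambda_a(S)\subseteq S'\subseteq S\ \Longrightarrow\ \Lambda_a(S')=\Lambda_a(S).\tag{3}$$
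Second, $\Gamma$ preserves inclusion by Lemma 4(b), and $\Gamma(S_t)\subseteq S_{t+1}$. Hence $\Gamma^{a+b}(S_t)\subseteq\Gamma^a(S_{t+b})$, which gives
$$\Lambda_a(S_{t+b})\subseteq\Lambda_{a+b}(S_t).\tag{4}$$

We keep sets $W_0,\dots,W_J$. At time $t$, for each $i\le J$ with $2^i\mid t$, in decreasing order of $i$, we set $W_i\gets\Lambda_{2^i}(S_t)$. In particular, $W_0=G(S_t)$.

For $i=J$, the new value is $S_t$ and needs no queries. For $i<J$, the set $W_{i+1}$ was last computed at time $t$ or $t-2^i$, so it contains $\Lambda_{2^i}(S_t)$ by (4). By (3), we may compute the new value as $\Lambda_{2^i}(W_{i+1}\cap S_t)$, using $O(|W_{i+1}|\log N)$ queries.

Each version of each $W_i$ is used in this way at most twice. The version computed at time $0$ has size at most $|S_0|$. A version computed at time $t>0$ has size at most
$$2^i\,\mathrm{rank}(S_t)\le\sum_{t-2^i\le t'<t}\mathrm{rank}(S_{t'}).$$
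For fixed $i$, these ranges of $t'$ are disjoint. Summing over $i$ proves the bound. ∎

Let $j_t$ be the class chosen in round $t$ of Algorithm 1, and let $\rho_t:=\mathrm{rank}_1(C_{\ge j_t}\setminus R)$ at the start of that round.

**Lemma 13.** *Algorithm 1 can be implemented with $O((N+\sum_t\rho_t)\log^2N)$ independence queries.*

*Proof.* For each class $j$, we maintain $A_j:=G_1(C_j\setminus R)$ by Lemma 12, with one update for each round that chooses $j$. The lemma applies because the withdrawn contracts lie in $A\cap C_j$, which is contained in $A_j$ by Lemma 4(b). In round $t$, the rank before the update is at most $\rho_t$. The total cost is therefore within the claimed bound.

We also maintain $Z_j:=G_1((C_0\cup\dots\cup C_j)\setminus R)$, with $Z_{-1}:=\emptyset$. Then $A=Z_J$. By Lemma 4(b) and (c), $Z_j=G_1(Z_{j-1}\cup A_j)$, so $Z_j$ is obtained from $Z_{j-1}$ by $|A_j|$ insertions as in Lemma 4(d).

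Initialization takes at most $N$ insertions. After round $t$, only the sets $Z_j$ with $j\ge j_t$ can change, and $|A_j|\le\rho_t$ for these $j$. Recomputing them costs $O(\rho_t\log^2N)$ queries.

Finally, $P$ only grows, so maintaining $K=G_2(P)$ takes at most $N$ insertions in total. ∎

### 5.2 The Total Cost

Roughly speaking, a round in class $j$ has cost proportional to $2^{-j}$ and freezes about a $2^{-j}$ fraction of the contracts that it processes. Every class therefore makes the same progress per query.

**Lemma 14.** *Fix $E'$, $w$, and $\tau$, and let $L\ge N\log N$. Suppose that, for each $j\in\{1,\dots,J\}$, every common independent subset of $E'$ has at most $L/2^j$ elements of weight at least $2^j\tau$. Then*
$$\mathbb E_\zeta\Bigl[\sum_t\rho_t\Bigr]=O(L\log^2N).$$

*Proof.* Let $q_t$ be the size of $Q$ at the start of round $t$, and let $f_t$ be the number of contracts frozen in that round. The round processes at least $q_t/(J+1)$ contracts, and no contract is processed twice. Hence there are at most $N$ rounds, and
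$$\sum_tq_t\le(J+1)N.\tag{5}$$

By Observation 6, $|Q|=|A|-|K|-|F|$, and this quantity decreases by at least $f_t$ in round $t$. Since $f_t/q_t\le H_{q_t}-H_{q_t-f_t}$, we obtain $\sum_tf_t/q_t\le H_N$.

Reveal the label of a contract only when Step 4 processes it. The state at the start of a round depends only on the labels revealed earlier, so the labels in $Q$ are still independent and uniform. If $j_t<J$, then by (1) the conditional expectation of $f_t/q_t$ is at least $2^{-j_t-1}/(J+1)$. The rounds with $j_t=J$ contribute at most $N2^{-J}\le1$ to $\sum_t2^{-j_t}$. Consequently,
$$\mathbb E\Bigl[\sum_t2^{-j_t}\Bigr]\le1+2(J+1)H_N=O(\log^2N).\tag{6}$$

We next bound $\rho_t$. Write $j=j_t$. Since $C_{\ge j}$ is a prefix of $\succ_1$,
$$\rho_t=|A\cap C_{\ge j}|\le q_t+|K\cap C_{\ge j}|+|T\cap C_{\ge j}|.$$
The set $K$ is independent in both matroids, and $u(e,h)\le w(e)$. Thus the hypothesis gives $|K\cap C_{\ge j}|\le L/2^j$ for $j\ge1$. For $j=0$, this bound is trivial.

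By (1), the Chernoff bound, and a union bound, with probability at least $1-N^{-3}$ every $j$ satisfies
$$|T\cap C_{\ge j}|\le6N2^{-j}+4\log N=O(L/2^j),$$
where we used $2^j\le2N$. On this event, $\rho_t\le q_t+O(L2^{-j_t})$ for every $t$. Outside it, $\sum_t\rho_t\le N^2$. The lemma follows from (5) and (6). ∎

**Lemma 15.** *Steps 1–5 of Algorithm 2 take $O(n\log n)$ independence queries in expectation. Moreover, the hypothesis of Lemma 14 holds for a number $L$ that is independent of $\zeta$ and satisfies $\mathbb E[L]=O(N\varepsilon^{-1}\log N)$.*

*Proof.* Computing all $g_s$ takes $O(n\ell)$ queries. Let $Y_s$ be the greedy set defining $g_s$. By Lemma 5, the test for $(x,s)$ in Step 5 has the same answer as the test $|g_s-\xi|>\eta$, unless
$$x\in Y_s\quad\text{and}\quad\bigl||g_s-\xi|-\eta\bigr|\le w_s(x).$$
Only in this case do we run the greedy algorithm on $E'-x$. Over the choice of $\xi$, the last inequality has probability at most $4w_s(x)$, and it is impossible if $g_s>4$. Since $w_s(Y_s)=g_s$, the expected number of extra runs is at most $16$ for each $s$. This proves the first claim.

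Let $z$ be the number of elements of weight greater than $\kappa$. The event $z\ge i$ requires that none of the $i$ heaviest elements is in $E_0$. Hence $\mathbb E[z]\le1/\varepsilon$. We take
$$L:=N\log N+2N(z+4/\eta)+8NH_k/\varepsilon,$$
which has the claimed expectation. If $E_0=\emptyset$, then $z=n$ and the hypothesis is trivial.

Otherwise, let $Y\subseteq E'$ be a common independent set and let $\beta>0$. We claim that
$$|\{e\in Y\mid w(e)\ge\beta\}|\le z+4/\eta+8V/\beta.\tag{7}$$

- If $s^*=\ell$, then $V\ge n\kappa$. The elements of weight at most $\kappa$ have total weight at most $V$, which gives (7).
- If $s^*<\ell$, then $g_{s^*+1}<2$. The greedy algorithm is a $1/2$-approximation [KH78], so $w_{s^*+1}(Y)\le4$. Each element counted in (7) contributes at least $\min\{\beta/(2V),\eta\}$ to this sum, which again gives (7).

Put $\beta=2^j\tau$. Since $V/\tau=NH_k/\varepsilon$ and $2^j\le2N$, the right-hand side of (7) is at most $L/2^j$. ∎

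*Proof of Theorem 1.* Run Algorithm 2 with parameter $\varepsilon/7$. Feasibility, monotonicity, and the approximation ratio follow from Lemma 10 and Propositions 9 and 11. By Lemmas 13–15, the expected number of queries is $O(N\varepsilon^{-1}\log^5N)=O(n\varepsilon^{-2}\log^5(n/\varepsilon))$. ∎

*Proof of Theorem 2.* Use Algorithm 1 with $E'=E$ and $\tau=0$. No contract is sticky, so Lemmas 8 and 10 give monotonicity and the approximation ratio. By the remark after Lemma 7, we may withdraw one contract $c\in Q$ per round.

By Lemma 4(b), Alice's new base contains $A-c$. Its only other member, if any, is her best remaining contract outside $\mathrm{span}_1(A-c)$. Binary search over prefixes finds this contract with $O(\log N)$ rank queries. Bob's base is updated by Lemma 4(d). Initialization takes $O(N)$ queries, and there are at most $N$ rounds. ∎

## 6 Payments and Comparisons

The following payment rule is a version, for downward-closed constraints, of the implicit payment computation of Babaioff–Kleinberg–Slivkins [BKS15].

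*Proof of Corollary 3.* Make each bidder a *probe* independently with probability $\varepsilon$. Obtain $\tilde w$ from $w$ by multiplying the bid of each probe by an independent uniform number in $(0,1]$. Run the algorithm of Theorem 1 once on $\tilde w$, and let $X$ be its output.

A non-probe $e\in X$ is selected and pays $w(e)$. A probe $e\in X$ is not selected and receives $(1-\varepsilon)w(e)/\varepsilon$. There are no other transfers. In particular, a truthful bidder never has negative utility.

Fix $e$ and the other bids. Let $\alpha(\theta)$ be the probability that $e\in X$ when $\tilde w(e)=\theta$. This function is non-decreasing. With value $v$ and bid $b$, the expected utility of $e$ is
$$(1-\varepsilon)\Bigl((v-b)\,\alpha(b)+\int_0^b\alpha(\theta)\,d\theta\Bigr).$$
Bidding $v$ instead of $b$ increases it by $(1-\varepsilon)\int_b^v(\alpha(\theta)-\alpha(b))\,d\theta\ge0$. The expected payment is $(1-\varepsilon)\int_0^b(\alpha(b)-\alpha(\theta))\,d\theta\ge0$.

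Bidder $e$ contributes $(1-\varepsilon)w(e)\alpha(w(e))$ to the expected selected weight. By monotonicity, it contributes at most $w(e)\alpha(w(e))$ to $\mathbb E[\tilde w(X)]$. The expected selected weight is therefore at least
$$(1-\varepsilon)\,\mathbb E[\tilde w(X)]\ge(1-\varepsilon)^2\,\mathbb E[\mathrm{opt}(\tilde w)]\ge(1-\varepsilon)^3\,\mathrm{opt}(w).$$
Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎

In contrast, the exact payments of the two classical mechanisms are expensive.

**Proposition 16.** *Computing the critical bids of all winners requires $\Omega(n^2)$ independence queries, both for the VCG mechanism and for the greedy algorithm. This holds even for randomized algorithms with error probability $1/3$.*

*Proof.* Let $S_1,S_2\subseteq\{1,\dots,m\}^2$. Take elements $X=\{x_1,\dots,x_m\}$ of weight $3$ and $y_1,\dots,y_m$ of weight $1$. Let $\mathbf M_i$ be the transversal matroid with $m$ slots in which $x_a$ can use only slot $a$, and $y_b$ can use slot $a$ exactly when $(a,b)\in S_i$. Any loops can be removed with $O(m)$ queries.

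Both rules select $X$. A common independent set that omits at least two elements of $X$ weighs less than $X-x_a$. Under either rule, the critical bid of $x_a$ is therefore $1$ if some $X-x_a+y_b$ is a common independent set, and $0$ otherwise. Thus all critical bids vanish if and only if $S_1\cap S_2=\emptyset$.

Two parties holding $S_1$ and $S_2$ can simulate a query with one bit. The randomized communication complexity of set disjointness on $m^2$ elements is $\Omega(m^2)$ [KS92]. ∎

We finish with the example announced in Section 1.1.

**Example 17.** Run [Ter26, Algorithm 1] with $\varepsilon=0.1$ on five elements, scanned in the order $a,b,c,y,x$. The only circuit of $\mathbf M_1$ is $\{a,b\}$, and the circuits of $\mathbf M_2$ are $\{b,c\}$ and $\{x,y\}$. With $M=1.1^{100}$, let
$$0.9\,w(a)=0.83M,\quad 0.9\,w(b)=M,\quad 0.9\,w(c)=0.12M,\quad w(y)=0.1 .$$
Among $a,b,c$, the algorithm holds $\{b\}$ after round 1, $\{c\}$ after round 2, and $\{a,c\}$ from round 3 on. For both bids of $x$ below, the first round therefore gives the heaviest solution, which is the one returned.

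In round 1, buying $y$ lowers the unrounded utility of $x$ by $0.01$. If $0.9\,w(x)=1$, the rounded utility remains $1$, so $x$ is bought and the output is $\{b,x\}$. If $0.9\,w(x)=1.005$, the rounded utility falls from $1.1$ to $1$, so $x$ is skipped and the output is $\{b,y\}$. Hence $x$ loses by raising its bid.

## References

- [AT01] A. Archer and É. Tardos. Truthful mechanisms for one-parameter agents. FOCS 2001.
- [BdVSV11] S. Bikhchandani, S. de Vries, J. Schummer, and R. V. Vohra. An ascending Vickrey auction for selling bases of a matroid. *Oper. Res.*, 2011.
- [BKS15] M. Babaioff, R. Kleinberg, and A. Slivkins. Truthful mechanisms with implicit payment computation. *J. ACM*, 2015.
- [BKV11] P. Briest, P. Krysta, and B. Vöcking. Approximation techniques for utilitarian mechanism design. *SIAM J. Comput.*, 2011.
- [Bli21] J. Blikstad. Breaking $O(nr)$ for matroid intersection. ICALP 2021.
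- [BT24] J. Blikstad and T.-W. Tu. Efficient matroid intersection via a batch-update auction algorithm. arXiv:2410.14901.
- [CK81] V. P. Crawford and E. M. Knoer. Job matching with heterogeneous firms and workers. *Econometrica*, 1981.
- [CLSSW19] D. Chakrabarty, Y. T. Lee, A. Sidford, S. Singla, and S. C. Wong. Faster matroid intersection. FOCS 2019.
- [CQ16] C. Chekuri and K. Quanrud. A fast approximation for maximum weight matroid intersection. SODA 2016.
- [DG26] A. Dudeja and M. Grilnberger. A weighted-to-unweighted reduction for matroid intersection. IPCO 2026.
- [EN26] A. Ene and H. L. Nguyen. A faster scaling algorithm for maximum weight matroid intersection. arXiv:2611.15822.
- [Fle01] T. Fleiner. A matroid generalization of the stable matching polytope. IPCO 2001.
- [Fra81] A. Frank. A weighted matroid intersection algorithm. *J. Algorithms*, 1981.
- [GH03] A. V. Goldberg and J. D. Hartline. Competitiveness via consensus. SODA 2003.
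- [HK26] C.-C. Huang and Y. Kobayashi. Auction-based algorithms for matroid intersection: near-linear query complexity and constant-pass semi-streaming. arXiv:2609.38685.
- [HKK16] C.-C. Huang, N. Kakimura, and N. Kamiyama. Exact and approximation algorithms for weighted matroid intersection. SODA 2016.
- [Kar98] D. R. Karger. Random sampling and greedy sparsification for matroid optimization problems. *Math. Program.*, 1998.
- [KH78] B. Korte and D. Hausmann. An analysis of the greedy heuristic for independence systems. *Ann. Discrete Math.*, 1978.
- [KM10] F. Kojima and M. Manea. Axioms for deferred acceptance. *Econometrica*, 2010.
- [KS92] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 1992.
- [LOS02] D. Lehmann, L. I. O'Callaghan, and Y. Shoham. Truth revelation in approximately efficient combinatorial auctions. *J. ACM*, 2002.
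- [LSW15] Y. T. Lee, A. Sidford, and S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. FOCS 2015.
- [Mye81] R. B. Myerson. Optimal auction design. *Math. Oper. Res.*, 1981.
- [Ngu19] H. L. Nguyen. A note on Cunningham's algorithm for matroid intersection. arXiv preprint, 2019.
- [Qua24] K. Quanrud. Adaptive sparsification for matroid intersection. ICALP 2024.
- [Ter26] T. Terao. A faster auction algorithm for weighted matroid intersection. arXiv:2610.00920.
- [Yok21] Y. Yokoi. An approximation algorithm for maximum stable matching with ties and constraints. arXiv:2107.03076.
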